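# The Worst-case Regret of Greedy Policies in Bandits with Imperfect Context Observations Is of Order $\sqrt T(\log N)^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy policies are known to be efficient in contextual bandits with imperfectly observed Gaussian contexts. The available regret bounds grow with the number of arms $N$ linearly, or at best like $\sqrt{\log N}$. This work determines the true dependence. In every fixed dimension $d\ge2$ and for large horizons $T$, we prove matching lower and upper bounds of order $\sqrt T(\log N)^{1/4}$ on the worst-case expected regret of isotropically regularized Greedy. The lower bound also holds for every fixed initialization and for every tuning of the ridge parameter. An exploring policy has regret $O(\sqrt T)$ uniformly in $N$, so Greedy is suboptimal by an unbounded factor. The result extends to all elliptical observation laws with four moments. For observations uniform on a circle, the worst-case regret is of order $\sqrt{NT}$.

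## 1 Introduction

A Greedy policy acts on its current estimate and never explores deliberately. It can succeed in contextual bandits because random contexts supply some exploration for free. We study how much is lost by relying on this.

Our starting point is the model of Park and Faradonbeh [1]. At time $t$, each of $N$ arms has a hidden context $x_i(t)\sim\mathcal N(0,\Sigma_x)$. Its observation $y_i(t)\in\mathbb R^d$ and its reward are
$$y_i(t)=Ax_i(t)+\zeta_i(t),\qquad r_i(t)=x_i(t)^\top\mu_*+\psi_i(t).\tag{1}$$
Here $\zeta_i(t)\sim\mathcal N(0,\Sigma_y)$ and $\psi_i(t)\sim\mathcal N(0,\gamma_r^2)$, and all contexts and noises are independent and nondegenerate. The regret bound of [1] is $Nd^{3/2}$ times a poly-logarithmic factor. Its proof also carries a factor inversely proportional to the signal strength, so it is a guarantee for a fixed parameter. We ask how far the factor $N$ can be lowered in a guarantee that holds for all parameters at once.

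Analyses of Greedy commonly rest on a lower bound for the covariance of the selected context, known as diversity [2–5]. For Gaussian contexts, Han et al. [6] obtain regret $\sqrt{dT\log N}\,\mathrm{polylog}(T)$ for a batched Greedy policy. They show that this is nearly minimax when $N$ is polynomial in $d$. Singhvi et al. [7] prove that Greedy is asymptotically Bayes optimal for fixed $N$ when $T$ is proportional to $d$. With a whole sphere of actions, exploring policies achieve regret of order $d\sqrt T$ [8, 9]. Certainty-equivalent rules can stall [10], and curvature of the action set helps optimistic rules with small bonuses [11]. To our knowledge, for Gaussian Greedy in fixed dimension, neither growth slower than $\sqrt{\log N}$ nor any unbounded growth in $N$ of the worst-case regret was known.

We show that the answer is $(\log N)^{1/4}$, the geometric mean of the factor given by diversity and the factor achieved by exploration. Diversity therefore does not explain the worst-case performance of Greedy. The fluctuations of its own estimate provide additional exploration, and the amount is governed by a Brownian local time.

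There are two main difficulties. First, the least explored direction rotates, and it can change abruptly when eigenvalues meet. We control it with spectral potentials in a weak-signal diffusion limit, a scaling used for other bandit policies in [12–14]. Second, the usual self-normalized bounds lose logarithmic factors. We avoid this loss by working under a Gaussian prior and then transferring the bound to a fixed parameter through surface integrals of the posterior.

Section 2 formulates the problem and Section 3 describes the policy. Section 4 presents the results, Section 5 gives examples, and Section 6 concludes. The lemmas are proved in Section 7.

We write $\mathrm{dir}(x)=x/\|x\|$ and often use the inequality $\|\mathrm{dir}(x)-\mathrm{dir}(x')\|\le2\|x-x'\|/\|x\|$. The unit sphere is $\mathbb S$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Positive constants $C,c_d,C_d,C_{d,p}$ depend only on their subscripts and may change from line to line. Constants $C'$ may depend on everything except the time, the horizon and the unknown parameter.

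## 2 Problem Formulation

In (1), put
$$S_y=A\Sigma_xA^\top+\Sigma_y,\qquad \eta_*=S_y^{-1}A\Sigma_x\mu_*,\qquad \gamma_{ry}^2=\gamma_r^2+\mu_*^\top\Sigma_x\mu_*-\eta_*^\top S_y\eta_*.$$
Then $r_i(t)-y_i(t)^\top\eta_*$ has law $\mathcal N(0,\gamma_{ry}^2)$ and is independent of the observations. So (1) is a special case of
$$y_i(t)=S^{1/2}\xi_i(t),\qquad r_i(t)=y_i(t)^\top\eta_*+\gamma\,\varepsilon_i(t).\tag{2}$$
Here $S\succ0$, $\gamma>0$ and $d,N\ge2$. The $\xi_i(t)$ are independent copies of a vector $\xi$ whose law is invariant under orthogonal maps, with $\mathbb P(\xi=0)=0$ and $\mathbb E\|\xi\|^4<\infty$. The $\varepsilon_i(t)$ are standard normal, independent of each other and of the observations.

If $a(t)$ is the selected arm, the regret and the worst-case regret are
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_iy_i(t)^\top\eta_*-y_{a(t)}(t)^\top\eta_*\Big),\qquad \mathcal R(T)=\sup_{\|\eta_*\|\le1}\mathbb E\,\mathrm{Regret}(T).$$
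The proofs are unchanged if the unit ball is replaced by any bounded neighborhood of the origin.

Among $N$ independent copies of $\xi$, let $\xi^*$ be the one with the largest first coordinate. Using its first two coordinates, define
$$m=\mathbb E\xi_1^*,\qquad\alpha^2=\mathbb E(\xi_1^*)^2,\qquad\beta^2=\mathbb E(\xi_2^*)^2,\qquad\omega=\alpha/\beta.$$
Thus $\beta^2$ is the diversity constant. The ratio $\omega$ measures how strongly selection stretches an observation along the direction being exploited. For Gaussian observations, $\beta=1$ and $m\asymp\alpha\asymp\sqrt{\log N}$.

## 3 Reinforcement Learning Policy

We study Algorithm 1 of [1].

**Algorithm 1 (Greedy).** Choose $B(1)\succ0$ and $\widehat\eta(1)$. For $t=1,2,\dots$:

1. Select $a(t)=\arg\max_iy_i(t)^\top\widehat\eta(t)$ and receive its reward.
2. Set $B(t+1)=B(t)+y_{a(t)}(t)y_{a(t)}(t)^\top$.
3. Set $\widehat\eta(t+1)=B(t+1)^{-1}\big(B(t)\widehat\eta(t)+y_{a(t)}(t)r_{a(t)}(t)\big)$.

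If $\widehat\eta(t)=0$, step 1 uses $S^{-1/2}$ times a uniformly random unit vector instead. Almost surely, this can occur only at $t=1$.

An initialization is *fixed* if it does not depend on $T$. It is *isotropic* if $\widehat\eta(1)=0$ and $B(1)=\lambda S$ for some $\lambda>0$.

## 4 Theoretical Performance Guarantees

**Theorem 1.** *Let Algorithm 1 be used in model (2), and put $\Gamma=\gamma m/\sqrt{\alpha\beta}$.*

*(a) For every fixed initialization, and for every sequence of isotropic initializations with $\lambda=\lambda_T$,*
$$\liminf_{T\to\infty}\mathcal R(T)/\sqrt T\ge c_d\,\Gamma.$$

*(b) For every fixed isotropic initialization,*
$$\limsup_{T\to\infty}\mathcal R(T)/\sqrt T\le C_d\,\Gamma.$$

*(c) For every fixed initialization and every $\delta>0$, the upper limit is at most $C_{d,\delta}\,\omega^\delta\,\Gamma$.*

The constants do not depend on $N$ or on the law of $\xi$. For Gaussian observations, $\Gamma\asymp\gamma(\log N)^{1/4}$.

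The next result provides the benchmark. It adapts the explore-then-commit idea of [8, 9] and is proved in Section 7.7.

**Theorem 2.** *Some policy that knows $T$, $S$, $\gamma$ and the law of $\xi$ satisfies $\limsup_T\mathcal R(T)/\sqrt T\le4d\gamma$.*

When $m\asymp\alpha$, the factor $\Gamma$ is, up to constants, the geometric mean of the benchmark $\gamma$ and the factor $\gamma m/\beta$ that diversity provides.

The following intuition, which the proof does not use, explains why. Rescale so that the signal has norm one and one direction has received about one unit of information. Let $X$ be the coordinate of the estimate in that direction. Greedy gathers information there at rate about $1+\omega^2X^2$, and $X$ moves like a Brownian motion when time is measured by information. Doubling the information therefore takes time
$$\int_0^1\frac{ds}{1+\omega^2X_s^2}\approx\frac\pi\omega\times(\text{local time of }X\text{ at }0).$$
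Diversity alone would take time $1$, and deliberate exploration would take time $\omega^{-2}$. Worst-case regret scales as the square root of this learning time.

**Proof of Theorem 1.** We use six lemmas, whose proofs are in the Appendices. Divide the rewards by $\gamma$ and put
$$z_t=\xi_{a(t)}(t)/\beta,\qquad\theta=\beta S^{1/2}\eta_*/\gamma.$$
The reward becomes $z_t^\top\theta+\varepsilon_t$, and $\theta$ ranges over a bounded neighborhood of $0$.

A policy *plays the direction* $u_t\in\mathbb S$ if it chooses $u_t$ before seeing the observations of round $t$ and then maximizes $\xi_i(t)^\top u_t$. Greedy plays $\mathrm{dir}(S^{1/2}\widehat\eta(t))$. Define
$$\kappa=\omega^2-1,\qquad G(u)=I+\kappa uu^\top,\qquad\ell(\theta,u)=\|\theta\|-\theta^\top u=\tfrac12\|\theta\|\,\|\mathrm{dir}(\theta)-u\|^2.$$

**Lemma 1.** *We have $\omega\ge1$. Given the past and $u_t$, the vector $z_t$ has mean $(m/\beta)u_t$ and second moment matrix $G(u_t)$. Moreover,*
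$$\mathbb E\,\mathrm{Regret}(T)=\frac{\gamma m}{\beta}L_T(\theta),\qquad\text{where }L_T(\theta)=\mathbb E\sum_{t=1}^T\ell(\theta,u_t).$$

Since $\Gamma=(\gamma m/\beta)\omega^{-1/2}$, the task is to compare $\sup_\theta L_T(\theta)$ with $\sqrt{T/\omega}$. For strong signals, a standard diversity argument suffices.

**Lemma 2.** *For a fixed initialization and $\theta\ne0$,*
$$L_T(\theta)\le C_d\frac{\log(2\omega)}{\|\theta\|}\log(2+\omega\|\theta\|^2T)+C'\log(2T).$$

For weak signals we pass to a limit. A *Greedy diffusion* with horizon $H$ and ridge $\lambda\in[0,\infty]$ is a law $Q_0$ of a continuous process $(b_t,V_t)_{t\le H}$ with the following properties. In the natural filtration $(\mathscr F_t)$, the process $b$ is a martingale started at $0$, and
$$\langle b\rangle_t=V_t=\int_0^tG(u_s)\,ds,\qquad u_t=\mathrm{dir}\big((\lambda I+V_t)^{-1}b_t\big).\tag{3}$$
We require $b_t\ne0$ for almost every $t$. For $\lambda=\infty$ we take $u_t=\mathrm{dir}(b_t)$. Uniqueness of this law is not needed.

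Note that $tI\preceq V_t\preceq\omega^2tI$. By Novikov's criterion,
$$dQ_\theta=\exp\big(\theta^\top b_H-\tfrac12\theta^\top V_H\theta\big)\,dQ_0$$
is a probability measure. Let $L^H(\theta)$ be the expectation of $\int_0^H\ell(\theta,u_t)\,dt$ under $Q_\theta$.

**Lemma 3.** *Take any of the initializations in part (a). Every sequence of horizons tending to infinity has a subsequence, and an associated Greedy diffusion with horizon $1$, along which*
$$L_T(\theta_T)/\sqrt T\to L^1(\theta)\quad\text{whenever }\sqrt T\theta_T\to\theta.$$
*For a fixed initialization, the ridge of this diffusion is $0$. For isotropic initializations, $L^1(\theta)$ depends only on $\|\theta\|$.*

If $(b,V)$ has horizon $1$ and ridge $\lambda$, then $(\sqrt Hb_{t/H},HV_{t/H})$ is a Greedy diffusion with horizon $H$ and ridge $H\lambda$. The two are related by
$$L^1(\sqrt H\theta)=L^H(\theta)/\sqrt H.\tag{4}$$

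Let $\mathbb Q$ be the law obtained by drawing $\theta\sim\mathcal N(0,I)$ and then a path from $Q_\theta$. The next lemma gives the lower bound.

**Lemma 4.** *Let $H=(60d)^{-2}/(30\omega)$. Every Greedy diffusion with horizon $H$, whatever its ridge, satisfies $\mathbb E_{\mathbb Q}\int_0^H\ell(\theta,u_t)\,dt\ge c_dH$.*

In the other direction, the least eigenvalue reaches any fixed level in time of order $1/\omega$. Diversity guarantees only time of order $1$.

**Lemma 5.** *For a Greedy diffusion with ridge $0$, put $\tau_{1/2}=0$ and*
$$\tau_K=H\wedge\inf\{t:\lambda_{\min}(V_t)\ge K\},\qquad K=1,2,4,\dots$$
*Under $\mathbb Q$, we have $\|\tau_K-\tau_{K/2}\|_p\le C_{d,p}K^{7/4}/\omega$ for every $p\ge1$.*

The last lemma converts this Bayesian estimate into bounds for a fixed signal strength.

**Lemma 6.** *For a Greedy diffusion with ridge $0$ and horizon $H\le\omega^2$,*
$$\int_{\mathbb S}L^H(\theta)\,d\theta\le C_d\sqrt{H/\omega},\qquad\sup_{\theta\in\mathbb S}L^H(\theta)\le C_{d,\delta}\,\omega^\delta\sqrt{H/\omega}.$$

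To prove (a), apply Lemma 3 to a sequence of horizons attaining the lower limit. By Lemma 4 and (4), some $\theta$ has $L^1(\theta)\ge c_d/\sqrt\omega$. The parameters $\theta/\sqrt T$ are admissible for large $T$, which gives (a).

For (b) and (c), take horizons attaining the upper limit and nearly worst parameters $\theta_T$. Put $H_T=T\|\theta_T\|^2$. If $H_T\ge\omega^2$ infinitely often, then along those horizons Lemma 2 gives
$$L_T(\theta_T)/\sqrt T\le C_dH_T^{-1/2}\log^2(2H_T)+o(1)\le C_d\,\omega^{-1/2}+o(1).$$

Otherwise, pass to a subsequence along which Lemma 3 applies and $\sqrt T\theta_T\to\theta$ with $\|\theta\|\le\omega$. If $\theta=0$, then $L^1(\theta)=0$. If not, use (4) with $H=\|\theta\|^2$. In the isotropic case $L^H$ is constant on $\mathbb S$, so the first bound of Lemma 6 gives (b). The second bound gives (c). ∎

## 5 Illustrations

**Gaussian contexts.** Consider model (1) with $A\ne0$ and a fixed isotropic initialization. By Lemma 1, $\mathbb E\,\mathrm{Regret}(T)/\gamma_{ry}=mL_T(\theta)$. This depends on $\mu_*$ only through $\|\theta\|=\|S_y^{1/2}\eta_*\|/\gamma_{ry}$. As $\mu_*$ ranges over the unit ball, $\|\theta\|$ fills a nondegenerate bounded interval starting at $0$. Hence, for every $N\ge2$ and all sufficiently large $T$,
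$$c_d\sqrt T(\log N)^{1/4}\le\sup_{\|\mu_*\|\le1}\frac{\mathbb E\,\mathrm{Regret}(T)}{\gamma_{ry}}\le C_d\sqrt T(\log N)^{1/4}.$$

**Normalized observations.** Let $\xi$ be uniform on $\mathbb S$. Then $c_d\le m\le\alpha\le1$. The angle $\phi$ between $\xi^*$ and the first axis satisfies $\mathbb P(\phi>x)=(1-\mathrm{cap}(x))^N$, where the normalized area $\mathrm{cap}(x)$ of a spherical cap is of order $x^{d-1}$ on $[0,\pi]$. Therefore $\beta^2=\mathbb E\sin^2\phi/(d-1)$ is of order $N^{-2/(d-1)}$.

The table lists the coefficients of $\gamma\sqrt T$, up to constants depending on $d$.

| Observations | Diversity factor $m/\beta$ | Greedy (exact order) | Theorem 2 |
|---|---|---|---|
| Gaussian | $(\log N)^{1/2}$ | $(\log N)^{1/4}$ | $1$ |
| Uniform on the sphere | $N^{1/(d-1)}$ | $N^{1/(2d-2)}$ | $1$ |
| Uniform on the circle | $N$ | $\sqrt N$ | $1$ |

## 6 Conclusion

We determined how the worst-case regret of Greedy depends on the number of arms and on the elliptical observation law. Greedy learns faster than diversity predicts, but it loses an unbounded factor against exploration as the number of arms grows.

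The results take $T\to\infty$ with $N$ fixed, and they do not determine the dependence on $d$. The transition between the regime of [6], where $N$ is polynomial in $d$, and the regime studied here remains open. So does the removal of the factor $\omega^\delta$ for non-isotropic initializations.

## 7 Appendices

### 7.1 Proof of Lemma 1

Gaussian versions of these identities appear in [1, Lemma 2] and [7].

The law of $\xi^*$ is invariant under the orthogonal maps that fix the first axis. So its mean is $(m,0,\dots,0)$ and its second moment matrix is $\mathrm{diag}(\alpha^2,\beta^2,\dots,\beta^2)$. Rotating the first axis to $u_t$ gives the moments of $z_t$. Likewise $\mathbb E\max_i\xi_i(t)^\top\theta=m\|\theta\|$, which gives the regret formula.

Let $\xi_1,\xi_2$ be the first two coordinates of $\xi$, and let $F$ be the continuous distribution function of $\xi_1$. The function $g=\frac12\big(F^{N-1}+(1-F)^{N-1}\big)$ is nondecreasing on $[0,\infty)$. By symmetry under sign changes and exchange of coordinates,
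$$\alpha^2-\beta^2=N\,\mathbb E\big[(\xi_1^2-\xi_2^2)F(\xi_1)^{N-1}\big]=\tfrac N2\,\mathbb E\big[(\xi_1^2-\xi_2^2)\big(g(|\xi_1|)-g(|\xi_2|)\big)\big]\ge0.\qquad∎$$

### 7.2 Proof of Lemma 2

After $n\ge1$ rounds, let $V=\sum_{t\le n}z_tz_t^\top$ and $M=\sum_{t\le n}z_t\varepsilon_t$. If $B_0,\theta_0$ are the normalized initial values, the estimation error is $E_1+E_2$, where
$$E_1=(B_0+V)^{-1}M,\qquad E_2=(B_0+V)^{-1}B_0(\theta_0-\theta).$$

The martingale $V-\sum_{t\le n}G(u_t)$ has expected squared Frobenius norm at most $C'n$. Hence $V\succeq nI/2$ except with probability $C'/n$. On this event, $\|E_2\|\le C'/n$ and
$$\|E_1\|^2\le\frac2nM^\top V^{-1}M\le\frac6nM^\top(nI+V)^{-1}M.$$

As in the method of mixtures [15], integrate the mean-one variable $\exp(x^\top M-x^\top Vx/2)$ over $x\sim\mathcal N(0,I/n)$. Jensen's inequality then gives
$$\mathbb E\,M^\top(nI+V)^{-1}M\le\mathbb E\log\det(I+V/n)\le d\log(1+\omega^2).$$

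With $s=\|\theta\|$, we have $\ell\le\min(2s,2\|E_1+E_2\|^2/s)\le4\|E_1\|^2/s+3\|E_2\|$. Therefore
$$\mathbb E\,\ell(\theta,u_{n+1})\le\frac{24d\log(1+\omega^2)}{sn}+\frac{C'}n.$$
Sum this over $n>1/(\omega s^2)$, and use $\ell\le2s$ in the earlier rounds. ∎

### 7.3 Proof of Lemma 3

First let the parameter be $0$. Define $b^T,V^T,\bar V^T$ on $[0,1]$ by linear interpolation of the following values at time $n/T$:
$$T^{-1/2}\sum_{t\le n}z_t\varepsilon_t,\qquad T^{-1}\sum_{t\le n}z_tz_t^\top,\qquad T^{-1}\sum_{t\le n}G(u_t).$$

The conditional fourth moments of $z_t$ are bounded. Doob's inequality gives $\sup_t\|V_t^T-\bar V_t^T\|\to0$ in $L^2$, and Burkholder's inequality gives $\mathbb E\|b^T_t-b^T_s\|^4\le C'|t-s|^2$. Also, $\bar V^T$ is uniformly Lipschitz. So the three processes are tight.

Pass to a weakly convergent subsequence, realized almost surely by Skorokhod's representation, with limit $(b,V,V)$. For tuned isotropic initializations, also require $\lambda_T/(\beta^2T)\to\lambda\in[0,\infty]$. For a fixed initialization, the rescaled initial values vanish and we put $\lambda=0$.

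At grid times, $b^T$ and $b^T(b^T)^\top-\bar V^T$ are martingales, bounded in $L^2$ uniformly in $T$. Hence $b$ is a martingale with bracket $V$, and $\dot V\succeq I$. The occupation time formula, applied to one coordinate of $b$, shows that $b_t\ne0$ for almost every $t$.

At each such $t$, the direction $u_{\lfloor Tt\rfloor+1}$ played by Greedy converges to the vector $u_t$ in (3). Bounded convergence gives $V_t=\int_0^tG(u_s)\,ds$. So the limit is a Greedy diffusion.

Now let $\sqrt T\theta_T\to\theta$. The likelihood ratio of $\theta_T$ against $0$ is
$$Z_T=\exp\big(\sqrt T\theta_T^\top b_1^T-\tfrac T2\theta_T^\top V_1^T\theta_T\big).$$
It converges almost surely to $dQ_\theta/dQ_0$. Both have mean one, so the convergence also holds in $L^1$. Therefore
$$\frac{L_T(\theta_T)}{\sqrt T}=\mathbb E_0\Big[Z_T\int_0^1\ell\big(\sqrt T\theta_T,u_{\lfloor Tt\rfloor+1}\big)\,dt\Big]\to L^1(\theta).$$

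With an isotropic initialization, the normalized algorithm is equivariant under orthogonal maps. So $L_T$, and hence $L^1$, depends only on the norm of the parameter. ∎

### 7.4 Proof of Lemma 4

**Preliminaries for Sections 7.4–7.6.** Expectations are under $\mathbb Q$, and we often omit the time index. By Bayes' formula, the law of $\theta$ given $\mathscr F_t$ is $\mathcal N(\mu_t,\Sigma_t)$, where
$$\Sigma_t=(I+V_t)^{-1},\qquad\mu_t=\Sigma_tb_t.$$
The same holds at stopping times. Thus $\mu$ is a continuous martingale with $d\langle\mu\rangle=\Sigma G\Sigma\,dt=-d\Sigma$, where $G=G(u_t)$. By Doob's inequality, $R=1+\sup_t\|\mu_t\|$ satisfies $\|R\|_p\le C_{d,p}$.

Let $t\le v_1\le\dots\le v_d$ be the eigenvalues of $V_t$, and put $\sigma_j=1/(1+v_j)$. Subscripts $j,k$ on vectors denote coordinates in a corresponding orthonormal eigenbasis.

By (3), $u_j$ equals $f(v_j)\mu_j$ times a positive factor common to all $j$. Here $f(x)=(1+x)/(\lambda+x)$, or $f(x)=1+x$ if $\lambda=\infty$. In particular,
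$$x_j:=\mu_ju_j\ge0.$$

For $h\in C^1$, write $h[x,y]=(h(x)-h(y))/(x-y)$ and $h[x,x]=h'(x)$. The Daleckii–Krein formula [16, Theorem V.3.3] says that the derivative of $h(V)$ in a direction $G$ has entries $h[v_j,v_k]G_{jk}$. Hence
$$\mu^\top\Big(\frac d{dt}h(V)\Big)\mu=\sum_jh'(v_j)\mu_j^2+\kappa\sum_{j,k}h[v_j,v_k]\,x_jx_k.\tag{5}$$
Differentiating $\mathrm{tr}(cI+V)^{1-p}$ gives, for $c>0$ and $p>1$,
$$\int_0^H\mathrm{tr}\big[(cI+V)^{-p}G\big]\,dt\le\frac{d\,c^{1-p}}{p-1}.\tag{6}$$

**Step 1: a smooth version of the least explored direction.** For small $\epsilon>0$, define
$$P=\frac{e^{-V/\epsilon}}{\mathrm{tr}\,e^{-V/\epsilon}},\qquad\frac1\nu=1-\epsilon\log\frac{\mathrm{tr}\,e^{-V/\epsilon}}d,\qquad q=\mu^\top P\mu,\qquad w=\kappa\nu^2u^\top Pu.$$
Let $\pi_j$ be the eigenvalues of $P$. Since $0\le1/\nu-(1+v_1)\le\epsilon\log d$, we have
$$\nu\le\sigma_1\le2\nu,\qquad\pi_j|\sigma_j-\nu|\le C_d\,\epsilon.\tag{7}$$
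Also $\dot\nu=-\nu^2\,\mathrm{tr}(PG)=-(\nu^2+w)$.

We work on $t\ge2\epsilon$. Let $\mathrm{err}$ denote any term bounded by $C_{d,\omega}R^2(\epsilon+\epsilon^2/t^2)$. Then $\mathbb E\int_{2\epsilon}^H|\mathrm{err}|\,dt\to0$ as $\epsilon\to0$.

Put $\delta_{jk}=\log f(v_j)-\log f(v_k)$. Since $|(\log f)'(x)|\le1/x$,
$$|\delta_{jk}|\le\frac{|v_j-v_k|}t\le\frac{|v_j-v_k|}{2\epsilon},\qquad\pi_j\pi_k\le e^{-|v_j-v_k|/\epsilon}.\tag{8}$$
Symmetrizing in $j,k$, and then using (8) with $\cosh\delta-1\le\delta^2e^{|\delta|}$, we get
$$q\,u^\top Pu=\sum_{j,k}\pi_j\pi_kx_jx_k\cosh\delta_{jk}=(\mu^\top Pu)^2+\mathrm{err}.\tag{9}$$

Next we show that the motion of $P$ can only decrease $q$. Apply (5) to $e^{-x/\epsilon}$ and differentiate the normalizing trace. The contributions of the identity part of $G$ cancel. The normalized divided differences are at most $-\sqrt{\pi_j\pi_k}/\epsilon$, because $\sinh x\ge x$ for $x\ge0$. By (8) and the first equality in (9),
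$$\mu^\top\dot P\mu\le\frac\kappa\epsilon\sum_{j,k}x_jx_k\big(\pi_j\pi_k\cosh\delta_{jk}-\sqrt{\pi_j\pi_k}\big)\le0.$$
Itô's formula, (7) and (9) now give
$$\text{drift of }q\le\mathrm{tr}(P\Sigma G\Sigma)=\nu^2+w+\mathrm{err},\qquad\frac{d\langle q\rangle}{dt}\ge4\kappa(\mu^\top P\Sigma u)^2=4qw+\mathrm{err}.\tag{10}$$

**Step 2: a potential for the remaining local time.** Put $\nu_*=(60d)^{-2}$, so that $H=\nu_*/(30\omega)$. Define
$$k(q,a)=a^{-1/2}e^{-q/(2a)},\qquad\Phi(q,\nu)=\int_{(\nu-\nu_*)_++\omega^{-2}}^{\nu+\omega^{-2}}k(q,a)\,da.$$
Direct calculation gives
$$0\le\Phi\le2\sqrt{\nu\wedge\nu_*},\qquad\Phi(0,1)\ge\nu_*/\sqrt2,$$
$$-\omega\le\Phi_q\le0,\qquad0\le\Phi_{qq}\le\omega^3,\qquad\Phi_\nu\le\omega.$$
Since $k_a=k_q+2qk_{qq}$, for $\nu\ne\nu_*$ we also have
$$\Phi_q+2q\Phi_{qq}-\Phi_\nu=-\mathbf 1\{\nu<\nu_*\}\,\omega e^{-\omega^2q/2}.$$

The process $\nu$ is strictly decreasing, so Itô's formula applies before and after it crosses $\nu_*$. By (10),
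$$\text{drift of }\Phi(q,\nu)\ge-\mathbf 1\{\nu<\nu_*\}\,w\omega e^{-\omega^2q/2}-2\omega+\mathrm{err}.\tag{11}$$

**Step 3: excluding small estimates.** Let $\zeta$ be the first time at which both $\nu\le\nu_*$ and $\|\mu\|^2\le\nu_*$. For small $\epsilon$ we have $\zeta>2\epsilon$.

On $\{\zeta\le H\}$, (7) gives $\mathbb E[\|\theta\|^2\mid\mathscr F_\zeta]\le3d\nu_*$. So the event $\{\|\theta\|^2\le6d\nu_*\}$ has conditional probability at least $1/2$. Its prior probability is at most $\mathbb P(\chi_2^2\le6d\nu_*)\le3d\nu_*$, since $d\ge2$. Hence
$$\mathbb Q(\zeta\le H)\le6d\nu_*,\qquad\mathbb E[\Phi(q_\zeta,\nu_\zeta);\,\zeta\le H]\le12d\nu_*^{3/2}=\nu_*/5.$$

If $\nu<\nu_*$, then $v_1\ge1$, and we claim that $u^\top Pu\le4q/\|\mu\|^2$. For $\lambda\le1$, this holds because $1\le f\le2$ on $[1,\infty)$. For $\lambda\ge1$, it follows from Chebyshev's sum inequality, because $f(v_j)$ is nondecreasing in $j$ and $\pi_j$ is nonincreasing.

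Consequently, before $\zeta$, the condition $\nu<\nu_*$ implies $w\le4\nu_*\omega^2q\le\omega^2q$. The drift in (11) is therefore at least $-3\omega+\mathrm{err}$ up to time $\zeta$.

**Step 4: conclusion.** Integrate from $2\epsilon$ to $H\wedge\zeta$. The martingale part has mean zero, because $\Phi_q$ is bounded and $R\in L^2$. Letting $\epsilon\to0$ gives
$$2\,\mathbb E\sqrt{\sigma_1(H)}\ge\nu_*/\sqrt2-3\omega H-\nu_*/5\ge2\nu_*/5.$$

The variance $\sigma_1$ is nonincreasing and at most one. So for each $t\le H$, we have $\sqrt{\sigma_1(t)}\ge\nu_*/10$ with probability at least $\nu_*/10$. By Markov's inequality, this event and $\{\|\mu_t\|^2\le20d/\nu_*\}$ hold together with probability at least $\nu_*/20$.

Let $Z$ be standard normal. Apply Jensen's inequality to the posterior coordinates other than the first, and use $\|x+y\|+\|x-y\|\ge2\max(\|x\|,\|y\|)$. When both events hold, this gives
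$$\mathbb E[\ell(\theta,u_t)\mid\mathscr F_t]\ge\mathbb E[\|\theta\|\mid\mathscr F_t]-\|\mu_t\|\ge\mathbb E_Z\big(\sqrt{\sigma_1}|Z|-\|\mu_t\|\big)_+\ge c_d.$$
Integrating over $t$ proves the lemma. ∎

### 7.5 Proof of Lemma 5

We work on $(\tau_{K/2},\tau_K)$. On this interval $v_1\le K$, and $v_1\ge K/2$ if $K\ge2$. Its length is at most $K$. Since $\lambda=0$, we have $f(x)=1+1/x$. Put
$$h(x)=(2-x/K)_+^4,\qquad h_j=h(v_j),\qquad\rho^2=\mu^\top h(V)\mu,\qquad a=\mathrm{tr}\big(h(V)\Sigma G\Sigma\big).$$

**Step 1: the noise in the poorly explored directions.** Both $h$ and $f$ are nonincreasing, so Chebyshev's sum inequality gives $u^\top h(V)u\ge\rho^2/\|\mu\|^2$. We also have $h_1\ge1$, $G\succeq I$ and $G\succeq\omega^2uu^\top$. Moreover, $\sigma_j\ge1/(3K)$ whenever $h_j>0$. Together with $a\le-16\frac d{dt}\mathrm{tr}\,\Sigma$, these facts yield
$$a\ge\frac{1+\omega^2\rho^2}{18K^2R^2},\qquad\int_{\tau_{K/2}}^{\tau_K}a\,dt\le\frac{32d}K.\tag{12}$$

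**Step 2: a smoothed Tanaka formula.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Define
$$F(\rho)=\int_0^\rho\chi(x\sqrt K)\arctan(\omega x)\,dx.$$
Then $F(\sqrt q)$ is smooth in $q\ge0$. Also $0\le F\le\pi/\sqrt K$ and $0\le F'\le\pi/2$.

The Hessian of $y\mapsto F(\|y\|)$ has eigenvalues $F''(\rho)$ and $F'(\rho)/\rho$, where $\rho=\|y\|$. Both are at least
$$\frac\omega{1+\omega^2\rho^2}-C\sqrt K.$$
For $\rho\le K^{-1/2}$, this follows from the concavity of $\arctan$. For larger $\rho$, both eigenvalues are at least $-C\sqrt K$, while the fraction is at most $\sqrt K/2$.

Apply Itô's formula to $F(\|h(V)^{1/2}\mu\|)$ and use (12). We obtain
$$\frac{\omega(\tau_K-\tau_{K/2})}{36K^2R^2}\le\frac{C_d}{\sqrt K}+|M|+\int_{\tau_{K/2}}^{\tau_K}|D|\,dt,\qquad D=\frac{F'(\rho)}{2\rho}\,\mu^\top\Big(\frac d{dt}h(V)\Big)\mu.\tag{13}$$
Here $M$ is a martingale increment with quadratic variation at most $C_d/K$, so $\|M\|_p\le C_{d,p}K^{-1/2}$.

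**Step 3: the drift caused by the motion of $V$.** The term $D$ vanishes unless $\rho\le2K^{-1/2}$, so assume this inequality. For $0\le x\le y$,
$$|h[x,y]|\le\frac{16\,h(x)^{3/4}}{K+y}.$$
For $y\le3K$, this follows from $|h[x,y]|\le|h'(x)|=4h(x)^{3/4}/K$. For $y>3K$, it follows from $|h[x,y]|\le h(x)/(y-2K)$.

Put $w_j=K/(K+v_j)$ and $Y=\sum_jw_j^{4/3}u_j^2$. Note that $w_j\ge1/3$ whenever $h_j>0$. By (5) and Hölder's inequality,
$$\Big|\mu^\top\Big(\frac d{dt}h(V)\Big)\mu\Big|\le\frac4K\rho^{3/2}R^{1/2}+\frac{32\kappa}KA_1A_2,\qquad A_1=\sum_jh_j^{3/4}x_j,\quad A_2=\sum_jw_jx_j.$$

If $K=1$, the Cauchy–Schwarz inequality gives $A_1\le C\rho\sqrt Y$ and $A_2\le R\sqrt Y$.

If $K\ge2$, then $1\le f(v_j)\le2$, so $|\mu_j|$ and $\|\mu\||u_j|$ agree within a factor of two. Hölder's and Jensen's inequalities give
$$A_1\le\frac C{\|\mu\|^{1/2}}\sum_j(h_j\mu_j^2)^{3/4}(u_j^2)^{1/4}\le\frac{C\rho^{3/2}Y^{1/4}}{\|\mu\|^{1/2}},\qquad A_2\le2\|\mu\|Y^{3/4}.$$

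In both cases, $A_1A_2\le CRK^{-1/4}\rho Y$. Therefore $|D|\le CRK^{-5/4}(1+\kappa Y)$. By (6) with $c=K$ and $p=4/3$, we have $\int\kappa Y\,dt\le3dK$. Hence $\int|D|\,dt\le C_dRK^{-1/4}$, and (13) becomes
$$\tau_K-\tau_{K/2}\le\frac{C_dK^2R^2}\omega\big(RK^{-1/4}+|M|\big).$$
The moment bounds for $R$ and $M$ complete the proof. ∎

### 7.6 Proof of Lemma 6

If $H\le1/\omega$, both claims follow from $\ell\le2$. So assume $1/\omega\le H\le\omega^2$.

**Step 1: a Bayesian estimate.** Put $J=\int_0^H\sigma_1^{9/10}\,dt$. On $(\tau_{K/2},\tau_K)$ we have $\sigma_1\le2/K$. The length of this interval is at most $\sqrt{H(\tau_K-\tau_{K/2})}$. By Lemma 5,
$$\|J\|_p\le C_{d,p}\sqrt{H/\omega}\sum_{K=1,2,4,\dots}K^{7/8-9/10}\le C_{d,p}\sqrt{H/\omega}.$$

Let $\Lambda$ be any nonnegative continuous martingale with $\Lambda_0\le C_d$. Then $\mathbb Q(\sup_t\Lambda_t>x)\le C_d/x$, which bounds every moment of $\sup_t\Lambda_t$ of order less than one. For $n\ge2$, Hölder's inequality with exponents $2n$ and $2n/(2n-1)$ gives
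$$\mathbb E\int_0^H\Lambda_t^{1-1/n}\sigma_1^{9/10}\,dt\le C_{d,n}\sqrt{H/\omega}.\tag{14}$$

Let $p_t$ be the density of $\mathcal N(\mu_t,\Sigma_t)$. On $\mathscr F_t$, we have $dQ_\theta/d\mathbb Q=p_t(\theta)/p_0(\theta)$. So (14) applies both to $\Lambda_t=p_t(\theta)$ and to $\Lambda_t=\int_{\mathbb S}p_t$.

Write $\Delta=\theta-\mu$. Since $V\preceq\omega^4I$,
$$p_t(\theta)\le\omega^{2d}\exp\Big(-\sum_j\frac{\Delta_j^2}{2\sigma_j}\Big).\tag{15}$$

Let $\theta\in\mathbb S$. Since $\mathrm{dir}(\mu)=\mathrm{dir}(u-\Sigma u)$,
$$\ell(\theta,u)\le\|\theta-\mathrm{dir}(\mu)\|^2+\|\mathrm{dir}(\mu)-u\|^2\le4\min(1,\|\Delta\|^2)+4\|\Sigma u\|^2.$$
By (6), $\int\|\Sigma u\|^2dt\le d/\omega^2\le d\sqrt{H/\omega}$ on every path. It remains to bound the contribution of $\min(1,\|\Delta\|^2)$.

**Step 2: the pointwise bound.** By (15),
$$\|\Delta\|^2p_t(\theta)=p_t(\theta)^{1-1/n}\big(\|\Delta\|^{2n}p_t(\theta)\big)^{1/n}\le C_n\,\omega^{2d/n}\sigma_1\,p_t(\theta)^{1-1/n}.$$
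Choose $n\ge2$ with $2d/n\le\delta$. Then (14) proves the second claim.

**Step 3: isolating tangencies.** The posterior can have a large integral over $\mathbb S$ when it is nearly tangent to the sphere. We separate the coordinates for which this is possible. Define
$$E_j=\{v_j>\omega\}\cup\{|\Delta_j|\le2|\theta_j|\},\qquad\Xi=\sum_j\Delta_j^2\mathbf 1_{E_j},\qquad g=\sum_{j:\,v_j\le\omega}u_j^2.$$

Outside $E_j$, we have $v_j\le\omega$ and $|\Delta_j|\le2|\mu_j|$. Since $f$ is decreasing, Chebyshev's sum inequality gives $\sum_{v_j\le\omega}\mu_j^2\le g\|\mu\|^2$. Hence $\|\Delta\|^2\le\Xi+8g(1+\|\Delta\|^2)$. Considering $g\le1/16$ and $g>1/16$ separately, we get
$$\min(1,\|\Delta\|^2)\le2\,\Xi+16g.$$
Moreover, $g\le4\,\mathrm{tr}[(\omega I+V)^{-2}G]$. By (6), $\int g\,dt\le4d/\omega\le4d\sqrt{H/\omega}$ on every path.

**Step 4: the spherical average.** Let $n=20d$. We claim that
$$\int_{\mathbb S}\Delta_j^{2n}\mathbf 1_{E_j}\,p_t(\theta)\,d\theta\le C_d\,\sigma_j^{n-2d}.\tag{16}$$
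If $v_j>\omega$, this follows from (15), because $\omega\le1/\sigma_j$.

If $v_j\le\omega$, the integrand is at most $2|\theta_j||\Delta_j|^{2n-1}p_t(\theta)$. On each of the hemispheres $\pm\theta_j>0$, the measure $|\theta_j|\,d\theta$ projects to Lebesgue measure in the other $d-1$ coordinates. The density $p_t$ factorizes in the eigenbasis, and the factors for those coordinates integrate to at most one. So the integral is at most
$$4\sup_x|x|^{2n-1}(2\pi\sigma_j)^{-1/2}e^{-x^2/(2\sigma_j)}=C_d\,\sigma_j^{n-1},$$
which proves (16).

With $\Lambda_t=\int_{\mathbb S}p_t$, Hölder's inequality and (16) give
$$\int_{\mathbb S}\Xi\,p_t(\theta)\,d\theta\le C_d\,\Lambda_t^{1-1/n}\sigma_1^{9/10}.$$
On $\mathbb S$, the density $p_0$ equals a constant depending only on $d$. So (14) yields
$$\int_{\mathbb S}\mathbb E_{Q_\theta}\int_0^H\Xi\,dt\,d\theta\le C_d\sqrt{H/\omega},$$
which proves the first claim. ∎

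### 7.7 Proof of Theorem 2

Use the normalization of Section 4, and put $\bar m=m/\beta$ and $s=\|\theta\|$. A *cycle* plays each of the $d$ coordinate directions once. By Lemma 1, its reward vector $X$ satisfies
$$\mathbb EX=\bar m\theta,\qquad\mathbb E\|X-\bar m\theta\|^2\le d(1+\omega^2s^2),\qquad\mathbb E\|X\|^4\le C'.$$
Let $U_n$ be the sum of the reward vectors of $n$ independent cycles.

Consider first the following subroutine, cut off at the horizon. It runs $\tau=T\wedge\min\{n:\|U_n\|\ge\sqrt T\}$ cycles and then plays $\mathrm{dir}(U_\tau)$. By Wald's identity,
$$\bar ms\,\mathbb E\tau\le\mathbb E\|U_\tau\|\le\sqrt T+\mathbb E\max_{n\le T}\|X_n\|\le\sqrt T+C'T^{1/4}.$$
The cycles contribute at most $2ds\,\mathbb E\tau$ to $L_T$. Each later round contributes at most $2s\|U_\tau-\tau\bar m\theta\|^2/T$. By Wald's second identity, the expected regret of the subroutine is at most
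$$2d\gamma(2+\omega^2s^2)\big(\sqrt T+C'T^{1/4}\big).\tag{17}$$

The full policy first runs $n_0=\lceil T^{1/3}\rceil$ cycles, at cost $o(\sqrt T)$. If $\|U_{n_0}\|/(n_0\bar m)\ge T^{-1/8}$, it starts Greedy afresh with a fixed initialization. Otherwise, it starts the subroutine afresh. By Lemma 2 and (17), each choice has expected regret at most $C'\sqrt T$ for every parameter.

By Chebyshev's inequality, $U_{n_0}/(n_0\bar m)$ is within $T^{-1/8}/2$ of $\theta$ except with probability $C'T^{-1/12}$. The exceptional event therefore contributes $o(\sqrt T)$. Outside it, Greedy is used only if $s\ge T^{-1/8}/2$, where Lemma 2 gives regret $o(\sqrt T)$. The subroutine is used only if $s\le2T^{-1/8}$, where (17) is $(4d\gamma+o(1))\sqrt T$. All these estimates are uniform in $\theta$. ∎
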